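\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NSW}{\mathit{NSW}}

\begin{document}
\title{Maximizing Nash Social Welfare in 2-Value Instances:\\
The Half-Integer Case by Paths and Perfect Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We are given $m$ indivisible goods and $n$ agents with additive valuations. Every agent values every good at $1$ or at $s$, where $s>1$ and $2s$ is an odd integer. The task is to divide the goods so that the Nash Social Welfare, the geometric mean of the agents' values, is maximum. Akrami et al.\ solved this problem in polynomial time. Mehlhorn shortened their proof for the restricted problem, in which a good of value $s$ to some agent has to go to such an agent. We give a much shorter proof that covers the restricted and the unrestricted problem at once. It rests on the observation that a suitable optimum differs from a balanced assignment of the valuable goods only along paths whose two ends have equal value. The only result used without proof is Edmonds' algorithm for minimum-weight perfect matching.
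\end{abstract}

\section{Introduction}

Let $s>1$ be a \emph{half-integer}, by which we mean that $2s$ is an odd integer. There are $n$ agents and $m$ indivisible goods. Agent $i$ has value $v_i(g)\in\{1,s\}$ for good $g$, and values add up over bundles. If $v_i(g)=s$, then $g$ is \emph{heavy for $i$}. A good is \emph{heavy} if it is heavy for at least one agent, and \emph{light} if not. We look for an \emph{allocation}, that is, a partition $X=(X_1,\ldots,X_n)$ of the goods, with the largest \emph{Nash Social Welfare}
\[ \NSW(X)=\Bigl(\prod_i v_i(X_i)\Bigr)^{1/n}. \]
An allocation is \emph{restricted} if every heavy good is heavy for the agent that receives it.

Akrami et al.~\cite{ACH} gave a polynomial-time algorithm for this problem. Mehlhorn~\cite{Meh} simplified the treatment of restricted allocations. He showed that a best restricted allocation is obtained by spreading the heavy goods evenly, adding the light goods greedily, and then rearranging only the bundles whose value is within $1$ of the minimum. The current version of~\cite{ACH} incorporates his proof and spends more than twenty pages on the half-integer case. In this note we prove Mehlhorn's characterization (Theorem~\ref{thm:structure}) and polynomial-time solvability, both with and without the restriction (Theorem~\ref{thm:main}).

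An example from~\cite{ACH} shows why the rearrangement is needed. Take $s=3/2$, two agents, two goods that are heavy for both, and three light goods. Splitting the heavy goods evenly gives at best the values $5/2$ and $7/2$, whereas keeping them together gives $3$ and $3$. So it can pay to unbalance the heavy goods in order to make two values equal.

Our first simplification is to notice that it never pays for any other reason. We compare a balanced assignment of the heavy goods with a closest optimum and decompose the difference into paths. The two ends of every path then have the same value in the optimum (Lemma~\ref{lem:ends}). From this, the characterization follows by three exchanges, each involving at most one path. We need neither the walks and hinges of~\cite{Meh} nor a separate analysis of the large bundles.

The second simplification is algorithmic. In~\cite{ACH,Meh} the small bundles are improved repeatedly, and each round solves up to $n^2$ parity matching problems. We optimize them with a single perfect matching.

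The third simplification concerns unrestricted allocations, for which~\cite{ACH} has a further phase with a correctness proof of its own. Our argument works for any prescribed number of goods that count as heavy, so it suffices to try all numbers.

\paragraph{Related Work:}
The outline of the algorithm, the comparison with a closest optimum along alternating paths, and the link to parity matching are due to~\cite{ACH,Meh}. Our Lemma~\ref{lem:plans} adapts the global accounting of light goods~\cite[Lemma~7]{Meh}, and the two-agent exchange in the proof of Lemma~\ref{lem:ends} is a version of~\cite[Lemma~8]{Meh}. Both are proved here. Fixing the number of goods allocated as heavy is a device from the analysis of integer $s$ in~\cite{ACH}. That paper also shows NP-hardness when the reduced denominator of $s$ is at least three. Balancing by alternating paths solves the case of binary valuations~\cite{BKV}, and treating the unassigned goods as one more bundle is familiar from path-augmentation algorithms such as~\cite{CVZ}. Expressing degree and parity constraints by matching gadgets is classical, see~\cite{LP,Cor}. Vu, Nguyen, Elbassioni and Rothe~\cite{VNER} recently used such gadgets and weighted matching to maximize the minimum value in half-integer instances.

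\section{The Algorithm}

From now on all values are doubled. A good is then worth $2$ or $p$, where $p=2s\ge 3$ is odd. All congruences are modulo $2$. Let $\bar K$ be the number of heavy goods. For an integer $K$ with $0\le K\le\bar K$ we do the following.
\begin{enumerate}
\item Assign $K$ goods to agents for which they are heavy, in a balanced way. Count each of the other $m-K$ goods as having value $2$.
\item Add these other goods one at a time, each to a currently least valuable bundle. Let $x$ be the least value at the end, and call a bundle small if its value is at most $x+2$.
\item Rearrange the small bundles so that their values stay in $\{x,x+1,x+2\}$ and as many as possible equal $x+1$.
\end{enumerate}
For the restricted problem we take $K=\bar K$. For the unrestricted problem we try every $K$ and keep the best result. The next two subsections and Section~\ref{sec:structure} make the steps precise.

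\subsection{Plans}

We introduce an additional owner, the \emph{pool}, which is not an agent. An agent \emph{accepts} the goods that are heavy for it, and the pool accepts all goods. An \emph{assignment} gives every good to an owner that accepts it, with exactly $m-K$ goods going to the pool. A \emph{plan} consists of an assignment, in which agent $i$ owns $h_i$ goods, say, and of integer \emph{values} $u_1,\ldots,u_n$ such that
\begin{equation}\label{eq:plan}
u_i\ge p h_i \ \text{ and }\ u_i\equiv h_i \ \text{ for all $i$},\qquad\qquad \sum_i u_i=pK+2(m-K).
\end{equation}
A plan is \emph{optimal} if it maximizes $\prod_i u_i$ among the plans for the same $K$.

\begin{lemma}\label{lem:plans}
Every plan yields an allocation in which each agent $i$ has value at least $u_i$. If $K=\bar K$, this allocation is restricted and has exactly the values $u_i$. Conversely, the values of any allocation are the values of a plan for some $K$, and for $K=\bar K$ if the allocation is restricted.
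\end{lemma}
\begin{proof}
By~\eqref{eq:plan}, the numbers $(u_i-ph_i)/2$ are non-negative integers with sum $m-K$. Give that many goods from the pool to agent $i$. Each is worth at least $2$. If $K=\bar K$, the pool consists of the light goods. For the converse, put into the pool every good that is not heavy for the agent holding it.
\end{proof}

It therefore suffices to find an optimal plan for a given $K$, and we fix $K$ until the end of Section~\ref{sec:matching}. To \emph{level} two values is to replace them by two numbers that have the same sum and lie in the closed interval between them. Moving one unit from a value to a strictly smaller one is an example. \emph{Levelling does not decrease the product of the values.}

\subsection{A Balanced Assignment of the Heavy Goods}

A \emph{transfer path} of an assignment is a sequence of distinct owners, beginning and ending with an agent, in which each owner but the last has a good that the next one accepts. Passing these goods on gives a new assignment. The first agent has one good less, the last agent has one more, and all other counts, including that of the pool, are unchanged.

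An assignment is \emph{balanced} if it has no transfer path from an agent $j$ to an agent $i$ with $h_j\ge h_i+2$. To find one, assign any $K$ heavy goods to agents that accept them, and pass goods along such paths for as long as possible. A path can be found by graph search. Each round decreases the integer $\sum_i h_i^2\le m^2$, so there are at most $m^2$ rounds.

Let $H$ be any balanced assignment, and let $d_i$ be the number of goods of agent $i$ in $H$.

\section{Addition of the Light Goods and Structure of an Optimal Plan}\label{sec:structure}

Start with $b_i=pd_i$ and, $m-K$ times, add $2$ to a smallest $b_i$. The result $(H,b)$ is a plan. Let $x=\min_i b_i$. An entry is minimal just before it is raised, and the minimum never drops. Hence
\begin{equation}\label{eq:greedy}
b_i>pd_i \quad\text{implies}\quad b_i\le x+2 .
\end{equation}
Agent $i$ is \emph{small} if $b_i\le x+2$, and \emph{large} otherwise. A large agent has $b_i=pd_i>x+2$. We call a plan \emph{narrow} if every large agent $i$ has the same goods as in $H$ and the value $b_i$, and every small agent has a value in $\{x,x+1,x+2\}$. The plan $(H,b)$ is narrow. We will show that some optimal plan is narrow too.

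Choose an optimal plan $(O,u)$ that is \emph{closest} to $(H,b)$: the number of goods with different owners in $O$ and $H$ is minimum and, subject to this, $\sum_i|u_i-b_i|$ is minimum. In this section, $h_i$ is the number of goods of agent $i$ in $O$.

Form a directed multigraph on the owners. For every good with different owners in $O$ and $H$, it has an arc from the owner in $O$ to the owner in $H$. Outdegree minus indegree is $h_i-d_i$ at agent $i$, and zero at the pool. To \emph{shift} a path or cycle is to change $O$ by giving the goods on its arcs to their owners in $H$. Shifting a cycle changes no count and would give a closer optimal plan, so the graph is acyclic. Pairing incoming with outgoing arcs at each vertex as far as possible thus decomposes the arcs into simple paths. Below, ``path'' means a path of this decomposition. Each path leads from an agent $i$ with $h_i>d_i$ to an agent $j$ with $h_j<d_j$. Shifting it decreases $h_i$ by one, increases $h_j$ by one, and brings $O$ closer to $H$. An agent $k$ that is not an end of any path has $h_k=d_k$.

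\begin{lemma}[Equal Ends]\label{lem:ends}
Let $P$ be a path from $i$ to $j$.
\begin{enumerate}
\item[(a)] Every agent $k$ on $P$ has $d_k\le h_i$, and hence $pd_k\le u_i$.
\item[(b)] $u_i=u_j$.
\item[(c)] After shifting $P$, each of the values $u_i-1$ and $u_i+1$ satisfies the first two conditions of~\eqref{eq:plan} for both $i$ and $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The part of $P$ from $i$ to $k$, read backwards, is a transfer path of $H$. Since $H$ is balanced, $d_k\le d_i+1\le h_i$.

(b) By (a) we have $h_j<d_j\le h_i$, and so $p(h_j+1)\le u_i$. Suppose $u_i\ne u_j$. Shift $P$, give $j$ the value
\[ u_j'=\begin{cases} u_j-1 & \text{if } u_j>u_i,\\ \max\{u_j+1,\ p(h_j+1)\} & \text{if } u_j<u_i,\end{cases} \]
and give $i$ the value $u_i'=u_i+u_j-u_j'$. In both cases $u_j'\ge p(h_j+1)$ and $u_j'\equiv h_j+1$, and therefore $u_i'\equiv h_i-1$. From $u_j\ge ph_j$ we get $u_j'\le u_j+p$, so $u_i'\ge u_i-p\ge p(h_i-1)$. Thus we have a plan. As $u_j'$ lies between $u_i$ and $u_j$, the two values have been levelled. The new plan is optimal and closer, a contradiction.

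(c) By (b), $h_i\equiv h_j$, so $h_j<h_i$ gives $h_j\le h_i-2$. After the shift, both ends own at most $h_i-1$ goods, and both counts have changed parity. Finally, $u_i-1\ge p(h_i-1)$.
\end{proof}

\begin{lemma}\label{lem:close}
If $u_k>b_k$ and $u_\ell<b_\ell$, then $u_k\le u_\ell+1$.
\end{lemma}
\begin{proof}
Suppose $u_k\ge u_\ell+2$. By Lemma~\ref{lem:ends}(b), $k$ and $\ell$ are not the two ends of one path.

If $k$ is an end of a path, shift this path, lower the values of both its ends by $1$, and raise $u_\ell$ by $2$:
\[ (u_k,\,u_k,\,u_\ell)\ \longrightarrow\ (u_k-1,\,u_k-1,\,u_\ell+2). \]
Otherwise $h_k=d_k$. Then $u_k\equiv b_k$, so $u_k-2\ge b_k\ge ph_k$, and we may lower $u_k$ by $2$. If $\ell$ is an end of a path, do so, shift this path, and raise the values of both its ends by $1$:
\[ (u_k,\,u_\ell,\,u_\ell)\ \longrightarrow\ (u_k-2,\,u_\ell+1,\,u_\ell+1). \]
If $\ell$ is not an end of a path either, then $u_\ell\equiv b_\ell$, so $u_\ell+2\le b_\ell$. Keep $O$ and change only the values:
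\[ (u_k,\,u_\ell)\ \longrightarrow\ (u_k-2,\,u_\ell+2). \]
In every case the result is a plan; in the first two cases this uses Lemma~\ref{lem:ends}(c). The first two changes each move one unit to a strictly smaller value twice, and the third is a single levelling. So the new plan is optimal. It is also closer, since the first two changes shift a path and the third decreases $\sum_i|u_i-b_i|$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:narrow}
The plan $(O,u)$ is narrow.
\end{lemma}
\begin{proof}
Every agent $\ell$ has $u_\ell\ge pd_\ell$. For the ends of paths this follows from Lemma~\ref{lem:ends}(a) and (b), and for the other agents from $h_\ell=d_\ell$.

Consider agents $k$ and $\ell$ with $u_k>b_k$ and $u_\ell<b_\ell$. Then $b_\ell>pd_\ell$, so~\eqref{eq:greedy} and Lemma~\ref{lem:close} give
\[ x\le b_k<u_k\le u_\ell+1\le b_\ell\le x+2 . \]
Hence $b_k$, $u_k$, $b_\ell$ and $u_\ell$ all lie in $\{x,x+1,x+2\}$. Since $u$ and $b$ have the same sum, every agent $i$ with $u_i\ne b_i$ belongs to such a pair. It follows that small agents have $u_i\in\{x,x+1,x+2\}$ and large agents have $u_i=b_i=pd_i$.

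The first agent $i$ of a path has $u_i\ge ph_i>pd_i$ and is therefore small. By Lemma~\ref{lem:ends}(a), every agent $k$ on the path has $pd_k\le u_i\le x+2$ and is small as well. So no arc touches a large agent, which means that large agents own the same goods in $O$ and $H$.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $s>1$ be a half-integer, let $0\le K\le\bar K$, and let $H$ be balanced. Every narrow plan that has the most agents of value $x+1$ among narrow plans, or equivalently the fewest agents of value $x$, is optimal.
\end{theorem}
\begin{proof}
The number of small agents and their total value are the same in all narrow plans. So the number of agents of value $x$ determines the multiset of values, and decreasing it by one replaces a pair $(x,x+2)$ by $(x+1,x+1)$. This is a levelling. The plans in the statement are therefore best among the narrow plans, and by Lemma~\ref{lem:narrow} they are optimal.
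\end{proof}

In~\cite{Meh}, $K=\bar K$ and $H$ is chosen so that the counts $d_i$, sorted decreasingly, are lexicographically minimal. Such an $H$ is balanced, because a transfer from $j$ to $i$ with $d_j\ge d_i+2$ would make this sequence smaller. With Lemma~\ref{lem:plans}, this case of Theorem~\ref{thm:structure} is Theorem~1 of~\cite{Meh}. The tie-breaking condition~(4) imposed there is not needed.

\section{The Small Bundles as a Perfect Matching Problem}\label{sec:matching}

It remains to find a narrow plan with the fewest agents of value $x$. We use the theorem of Edmonds~\cite{Edm}: in a graph with integer edge weights that has a perfect matching, a perfect matching of minimum weight can be found in polynomial time.

Write the value of a small agent as $x+2-e$ with $e\in\{0,1,2\}$. Let $c$ be the largest integer with $pc\le x+2$, and let $q$ be the smallest integer with $pq\ge x+2$ and $q\equiv x$. Then $c\le q$.

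\begin{lemma}\label{lem:slots}
Let $h\ge0$ and $e\in\{0,1,2\}$ be integers with $h+e\equiv x$. Then $ph\le x+2-e$ if and only if $h\le c$ and $h+e\le q$.
\end{lemma}
\begin{proof}
Let $ph\le x+2-e$. Then $h\le c\le q$, and $h<q$ if $e>0$. So $h+e\le q+1$, and parity excludes equality.

Let $h\le c$ and $h+e\le q$. If $ph=x+2$, then $h=q$ and hence $e=0$. Otherwise $ph\le x+1\le x+3-e$, and parity excludes $ph=x+3-e$.
\end{proof}

Let $\Gamma$ be the set of goods that $H$ does not give to large agents, and let $T=\sum_{i\text{ small}}(b_i-x)$. We build a graph $F$ from the following parts.
\begin{itemize}
\item There is a vertex for each good in $\Gamma$, and there are $m-K$ \emph{pool vertices} adjacent to all these goods.
\item Each small agent $i$ has a clique of $q$ \emph{slots}. The first $c$ of them are adjacent to the goods in $\Gamma$ that are heavy for $i$.
\item Each small agent has two \emph{plugs}, which are adjacent to all its slots.
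\item There are $T$ \emph{unit vertices} adjacent to all plugs.
\end{itemize}
The edges between the second plug of an agent and its slots have weight $1$. All other edges have weight $0$.

\begin{lemma}\label{lem:matching}
A narrow plan with $w$ agents of value $x$ yields a perfect matching of $F$ of weight $w$. A perfect matching of weight $w$ yields a narrow plan with at most $w$ agents of value $x$.
\end{lemma}
\begin{proof}
Take a narrow plan in which the small agent $i$ has $h_i$ goods and value $x+2-e_i$. By~\eqref{eq:plan} and Lemma~\ref{lem:slots}, $h_i\le c$, and $q-h_i-e_i$ is even and non-negative. Match the goods of $i$ to its first $h_i$ slots, its first $e_i$ plugs to further slots, and its remaining slots in pairs. The small agents have the same total value as in $(H,b)$, so $\sum_{i\text{ small}}(2-e_i)=T$ plugs are left. Match them to the unit vertices, and match the goods in the pool to the pool vertices. The weight is the number of agents with $e_i=2$.

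Conversely, take a perfect matching. Large agents keep their goods and values from $(H,b)$. The $m-K$ goods matched to pool vertices go to the pool. A small agent $i$ gets the $h_i$ goods matched to its slots and the value $u_i=x+2-e_i$, where $e_i$ is the number of its plugs matched to slots. Then $h_i\le c$. The other slots of $i$ are matched to each other, so $h_i+e_i\le q$ and $h_i+e_i\equiv q\equiv x$. Thus $u_i\equiv h_i$, and $u_i\ge ph_i$ by Lemma~\ref{lem:slots}. Exactly $T$ plugs are matched to unit vertices, so $\sum_i u_i=\sum_i b_i$. We have a narrow plan, and every agent of value $x$ contributes $1$ to the weight.
\end{proof}

\begin{theorem}\label{thm:main}
For additive valuations with values in $\{1,s\}$, where $s>1$ is a half-integer, an allocation of maximum $\NSW$ can be computed in time polynomial in $n$, $m$ and $\log s$. The same holds for an allocation of maximum $\NSW$ among the restricted allocations.
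\end{theorem}
\begin{proof}
For given $K$, compute $H$, $b$ and $F$. Since $nx\le\sum_i b_i\le pm$, we have $q<(x+2)/p+2<m/n+3$. Also $T\le2n$, so $F$ has $O(n+m)$ vertices. It has a perfect matching because $(H,b)$ is narrow. By Lemma~\ref{lem:matching}, a perfect matching of minimum weight yields a narrow plan with the fewest agents of value $x$. By Theorem~\ref{thm:structure}, this plan is optimal for $K$.

Now apply Lemma~\ref{lem:plans}. The optimal plan for $K=\bar K$ yields a best restricted allocation. Among the optimal plans for $K=0,\ldots,\bar K$, one with the largest product yields a best allocation.
\end{proof}

We have used only two properties of the product: it does not decrease when a value is raised, and it does not decrease under levelling. The minimum has both properties too. Choosing $K$ by the minimum value therefore gives another proof of the max-min result~\cite[Theorem~1]{VNER}.

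\end{document}
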